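\documentclass[letterpaper, 10pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Elementary Proof of the Candidate List for the Weighted Markov-Dubins Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article concerns least-cost planar paths between two configurations for a forward-moving vehicle with separate minimum radii and separate penalties for left and right turns. The penalties are non-negative and not both zero. Kumar, Darbha, Manyam, and Casbeer used Pontryagin's minimum principle and four phase portraits to show that $21$ path types, each with at most five segments, suffice for this problem. Here, their theorem is derived from two elementary lemmas. The first replaces an arbitrary path, in one step and at no extra cost, by three arcs with at most two straight segments inserted. The second shows that two opposite arcs can meet in an optimal path only if they form the whole path. No optimal control theory is used, and the argument also proves that an optimal path exists.
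\end{abstract}

\section{Introduction}

A fixed-wing aircraft can neither reverse nor turn on the spot, and its routes are therefore commonly planned as curves of bounded curvature. Dubins \cite{Dubins} proved that a shortest such curve between two planar configurations is of type $CSC$ or $CCC$, possibly with segments missing. In this notation, $S$ is a straight segment, and $C$ is a tightest left ($L$) or right ($R$) turn. The same types suffice when the left and right turning radii differ \cite{Bakolas}. In the weighted Markov-Dubins problem of Kumar, Darbha, Manyam, and Casbeer \cite{Kumar}, the vehicle also pays a penalty $\mu_L$ or $\mu_R$ for each radian turned to the left or right. The main theorem of \cite{Kumar} lists $21$ candidate types for this problem.

Pontryagin's Minimum Principle (PMP) is the usual tool for such classifications \cite{Sussmann, Boissonnat, Kaya}. In \cite{Kumar}, it leads to four regimes of the adjoint variables, one of them abnormal. A phase portrait is analyzed for each regime, and further geometric constructions then discard extremals with too many segments. For the unweighted problem, there are also proofs without PMP, which replace short fragments of the path and then reduce the number of segments \cite{Ayala}, or pass to a limit of polygonal paths \cite{Eriksson}.

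Five-segment paths also arise when the cost depends on the direction of travel \cite{Chang, Dolinskaya}. In particular, Chang et al.\ \cite{Chang} obtain optimal paths of the form $CSCSC$, possibly degenerate, also when curved sections cost more by a common factor.\footnote{The results of \cite{Chang, Dolinskaya} are described from memory, and their proofs have not been compared with the one given here.} Two devices used below, comparing the range of the heading with $\pi$ and grafting straight segments into a curve, appear in the topological study of Saldanha and Z\"uhlke \cite{Saldanha}.

In this study, the theorem of \cite{Kumar} is proved directly under its original hypotheses, namely arbitrary positive radii and $\mu_L, \mu_R \geq 0$ with $\mu_L + \mu_R > 0$. The main idea is to compare a path with the three tightest turns that visit its largest and smallest headings. The two displacements differ by a non-negative combination of directions that already occur on these turns, and at most two straight segments make up this difference at no extra cost. This gives the bound of five segments at once, for all measurable controls, and hence the existence of a minimizer. One local shortcut then leaves the $21$ types. None of the cited results is used in the proofs.

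The problem and the operations on paths are set up in Section~II, and the theorem is proved in Section~III. Section~IV, on which the theorem does not depend, recovers the finer information in \cite{Kumar} about ties and segment lengths. Concluding comments are given in Section~V.

\section{Problem Formulation}

Let $z \in \mathbb{C}$ be the position of the vehicle and $\alpha \in \mathbb{R}$ its heading. Fix radii $r_L, r_R > 0$ and penalties $\mu_L, \mu_R \geq 0$, and write
\begin{align*}
    r = r_L + r_R, \qquad \mu = \mu_L + \mu_R.
\end{align*}
It is assumed throughout that $\mu > 0$. A \emph{path} $\gamma$ is a solution on an interval $[0, t_f]$, with $t_f$ free, of
\begin{align}
    \dot z = e^{i\alpha}, \qquad \dot\alpha = u_L - u_R,
\end{align}
with measurable controls $u_L(t) \in [0, 1/r_L]$ and $u_R(t) \in [0, 1/r_R]$. Its cost and displacement are
\begin{align}
    J(\gamma) &= \int_0^{t_f} (1 + \mu_L u_L + \mu_R u_R)\, dt, \\
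    D(\gamma) &= \int_0^{t_f} e^{i\alpha}\, dt.
\end{align}
A path is \emph{feasible} if it joins the given configurations $(z_0, \alpha_0)$ and $(z_f, \alpha_f)$, and \emph{optimal} if it has the least cost among feasible paths. The final heading is matched modulo $2\pi$, but $\alpha(t)$ is always treated as a continuous real-valued function.

A \emph{segment} $L$, $R$, or $S$ is a maximal piece of positive length on which $(u_L, u_R)$ equals $(1/r_L, 0)$, $(0, 1/r_R)$, or $(0, 0)$, respectively, almost everywhere. The first two are \emph{arcs}, denoted by $C$, and a subscript gives the angle of an arc. The \emph{type} of a path made of finitely many segments is the list of these segments, and a point where two arcs meet is a \emph{$CC$ junction}. The path of length zero is assigned type $S$.

An $L$ arc from heading $\theta_1$ to heading $\theta_2$ has
\begin{align} \label{eq:arc}
    D = r_L \int_{\theta_1}^{\theta_2} e^{i\theta} d\theta, \quad J = (r_L + \mu_L)(\theta_2 - \theta_1).
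\end{align}
The same formulas hold for an $R$ arc with $(-r_R, -\mu_R)$ in place of $(r_L, \mu_L)$. The following operations will be used.
\begin{itemize}
    \item \emph{Insertion.} A straight piece of length $s$ can be inserted at any point of heading $\theta$, the rest of the path being translated. This adds $s e^{i\theta}$ to $D$ and $s$ to $J$.
    \item \emph{Deletion.} A subpath whose two ends have the same heading can be removed in the same way. This subtracts its displacement from $D$ and its cost from $J$.
    \item \emph{Symmetries.} Rotation adds a constant to $\alpha$. Reflection, $\alpha \mapsto -\alpha$, exchanges $L$ and $R$ together with their radii and penalties. Reversal, $\alpha(t) \mapsto -\alpha(t_f - t)$, spells the type backward. Each is a cost-preserving bijection between the feasible paths of two instances of the problem.
\end{itemize}

\section{Characterization of the Optimal Paths}

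\subsection{Reduction to five segments}

A path is called \emph{reduced} if it is obtained from an $LRL$ or $RLR$ path, whose arcs are allowed to vanish, in one of two ways:
\begin{itemize}
    \item[(a)] At most one $S$ segment is inserted, at any point.
    \item[(b)] The middle arc has an angle in $(\pi, 2\pi)$, and an $S$ segment is inserted at each of its two ends.
\end{itemize}
In both cases, the path has at most five segments.

\begin{lemma} \label{lem:reduce}
For every feasible path $\gamma$, there is a reduced feasible path of cost at most $J(\gamma)$.
\end{lemma}
\begin{proof}
After a rotation, the range of $\alpha$ is an interval $[-a, a]$. After a reflection if needed, $\alpha(t_1) = a$ and $\alpha(t_2) = -a$ for some $t_1 \leq t_2$. Let $\gamma_0$ be the $LRL$ path from $z(0)$ whose heading rises from $\alpha(0)$ to $a$, falls to $-a$, and rises to $\alpha(t_f)$.

Set $(\rho, \nu) = (-r_R, -\mu_R)$ on $[t_1, t_2]$ and $(\rho, \nu) = (r_L, \mu_L)$ elsewhere. Applying the fundamental theorem of calculus on $[0, t_1]$, $[t_1, t_2]$, and $[t_2, t_f]$, and comparing with \eqref{eq:arc}, gives
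\begin{align*}
    D(\gamma_0) = \int_0^{t_f}\! \rho\, \dot\alpha\, e^{i\alpha} dt, \quad
    J(\gamma_0) = \int_0^{t_f}\! (\rho + \nu)\, \dot\alpha\, dt.
\end{align*}
Here, $\alpha$ is the heading of $\gamma$, which is Lipschitz and need not be monotone on these intervals. Define
\begin{align*}
    w = 1 - \rho \dot\alpha, \qquad p = \mu_L u_L + \mu_R u_R - \nu \dot\alpha.
\end{align*}
The curvature bounds give $w \geq 0$. Also, $p \geq 0$, since $p = \mu u_L$ on $[t_1, t_2]$ and $p = \mu u_R$ elsewhere. By subtraction,
\begin{align}
    v := D(\gamma) - D(\gamma_0) &= \int_0^{t_f} w\, e^{i\alpha}\, dt, \label{eq:v} \\
    J(\gamma) - J(\gamma_0) &= \int_0^{t_f} (w + p)\, dt. \label{eq:gap}
\end{align}
It is therefore enough to insert into $\gamma_0$, as in (a) or (b), straight segments of total displacement $v$ and total length at most $W := \int_0^{t_f} w\, dt$. Consider the sector
\begin{align*}
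    K = \{ s e^{i\theta} : s \geq 0,\ |\theta| \leq a \}.
\end{align*}

\emph{Case (a): $v \in K$.} Every heading in $[-a, a]$ occurs on $\gamma_0$. Hence, one insertion of length $|v|$ supplies $v$, and $|v| \leq W$ by \eqref{eq:v}.

\emph{Case (b): $v \notin K$.} The integrand in \eqref{eq:v} lies in the closed cone $K$, so $K$ is not convex. Thus, $\pi/2 < a < \pi$. The complement of $K$ is then the open convex sector spanned by $e^{ia}$ and $e^{-ia}$, so $v = s_1 e^{ia} + s_2 e^{-ia}$ with $s_1, s_2 > 0$. Taking real parts in \eqref{eq:v},
\begin{align} \label{eq:real}
    (s_1 + s_2) \cos a = \int_0^{t_f} w \cos\alpha\, dt \geq W \cos a.
\end{align}
Since $\cos a < 0$, it follows that $s_1 + s_2 \leq W$. Insert segments of lengths $s_1$ and $s_2$ at the two ends of the middle arc, whose angle is $2a \in (\pi, 2\pi)$.
\end{proof}

\subsection{Paths with a $CC$ junction}

Deleting a small piece around a $CC$ junction saves both length and turning. If the path has a third segment, the lost displacement can be restored for less than this saving. For an $L R_\pi L$ path, the construction below coincides with the shortcut in \cite[Theorem~6]{Kumar}; for unweighted counterparts, see \cite{Dubins} and \cite[Section~3]{Ayala}.

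\begin{lemma} \label{lem:junction}
If an optimal path consists of finitely many segments and has a $CC$ junction, then its type is $LR$ or $RL$.
\end{lemma}
\begin{proof}
Otherwise, up to reversal and reflection, the path contains consecutive segments $L R_\phi X$ with $X \in \{S, L\}$. Rotate so that the heading falls from $0$ to $-\phi$ along $R_\phi$. For small $\eps > 0$, delete the subpath $L_\eps R_\eps$ around the $LR$ junction. By \eqref{eq:arc}, this saves $(r + \mu)\eps$ and removes the displacement
\begin{align*}
    r \int_{-\eps}^{0} e^{i\theta} d\theta = c\, e^{-i\eps/2}, \qquad c = 2r \sin\frac{\eps}{2} < r\eps.
\end{align*}

\emph{Case 1: $\phi > \pi$.} Fix $\psi \in (\pi, 2\pi)$ with $\psi \leq \phi$. The headings $-\eps$ and $-\psi$ occur on what remains of $R_\phi$, and $c\, e^{-i\eps/2} = s_1 e^{-i\eps} + s_2 e^{-i\psi}$, where
\begin{align*}
    s_1 = c\, \frac{\sin(\psi - \eps/2)}{\sin(\psi - \eps)}, \qquad
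    s_2 = -c\, \frac{\sin(\eps/2)}{\sin(\psi - \eps)}.
\end{align*}
As $\sin\psi < 0$, both numbers are positive for small $\eps$. Two insertions thus restore the final position at cost $s_1 + s_2 = r\eps + O(\eps^2)$. Since $\mu > 0$, this is less than the saving for small $\eps$.

\emph{Case 2: $\phi \leq \pi$.} Make a second deletion at the other end of $R_\phi$. If $X = S$, delete a straight piece of length $c$ and put $\psi = \phi$. If $X = L$, delete $R_\eps L_\eps$ and put $\psi = \phi - \eps/2$. The two deletions together save more than $2c$ and remove the displacement
\begin{align*}
    c\, e^{-i\eps/2} + c\, e^{-i\psi} = 2c \cos\Big(\frac{\psi}{2} - \frac{\eps}{4}\Big)\, e^{-i(\psi/2 + \eps/4)}.
\end{align*}
The cosine is positive, because $0 < \psi - \eps/2 < \pi$. The heading $-(\psi/2 + \eps/4)$ tends to $-\phi/2$ as $\eps \to 0$, so it occurs on what remains of $R_\phi$ for small $\eps$. One insertion of length at most $2c$ thus restores the final position.

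In both cases, a cheaper feasible path is obtained, which is a contradiction.
\end{proof}

\subsection{Candidate paths}

The main theorem of \cite{Kumar} (Theorem~16 there) now follows, together with the existence of a minimizer.

\begin{theorem} \label{thm:main}
Let $r_L, r_R > 0$ and $\mu_L, \mu_R \geq 0$ with $\mu_L + \mu_R > 0$. For any initial and final configurations, there exists an optimal path of one of the $21$ types in Table~\ref{tab:paths}.
\end{theorem}

\begin{table}[htb!]
    \centering
    \caption{The $21$ candidate types}
    \label{tab:paths}
    \begin{tabular}{|l|l|c|}
    \hline
    \textbf{Origin} & \textbf{Types} & \textbf{Count} \\ \hline
    $CC$ junction & $LR$, $RL$ & $2$ \\ \hline
    Form (a) & $S$, $C$, $SC$, $CS$, $CSC$ & $11$ \\ \hline
    Form (b), middle $R$ & $SRS$, $LSRS$, $SRSL$, $LSRSL$ & $4$ \\ \hline
    Form (b), middle $L$ & $SLS$, $RSLS$, $SLSR$, $RSLSR$ & $4$ \\ \hline
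    \end{tabular}
\end{table}

\begin{proof}
A feasible path $\bar\gamma$ exists: traverse a full circle, turn to the heading $\alpha_f$, and correct the final position by one insertion on the circle.

A path with at most five segments is described by a word in $\{L, S, R\}^5$ and five non-negative lengths. Its final configuration and cost are continuous in the lengths, and the cost is at least their sum. Hence, for each word, the feasible length vectors of cost at most $J(\bar\gamma)$ form a compact set. By Lemma~\ref{lem:reduce}, these finitely many sets are not all empty, and a minimizer of $J$ over them is optimal among all feasible paths. By the same lemma, there is then a reduced optimal path.

If this path has a $CC$ junction, it is $LR$ or $RL$ by Lemma~\ref{lem:junction}. Suppose that it has none. In form (a), it is then a single arc, or one $S$ segment with at most one arc on each side. In form (b), it is $LSRSL$ or $RSLSR$, where either outer arc, or both, may be absent. These are the remaining rows of Table~\ref{tab:paths}.
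\end{proof}

\begin{remark}
The hypothesis $\mu > 0$ was needed only in Case~1 of Lemma~\ref{lem:junction}. This is the step that excludes the classical $CCC$ paths, whose middle angle exceeds $\pi$. Moreover, neither lemma alters the real number $\alpha(t_f) - \alpha(0)$. Theorem~\ref{thm:main} therefore also holds if the final heading is prescribed in $\mathbb{R}$ rather than modulo $2\pi$.
\end{remark}

\section{Results}

Two further facts from \cite{Kumar} follow from the same construction. First, Table~\ref{tab:paths} is guaranteed to contain \emph{some} optimal path; the types $SLSRS$ and $SRSLS$ are left out in \cite{Kumar} because they tie with four-segment paths. The equality case of Lemma~\ref{lem:reduce} shows that nothing else is left out. The last step of the proof borrows the idea of sliding a straight segment from \cite[Lemma~14]{Kumar}.

\begin{proposition} \label{prop:all}
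Under the hypotheses of Theorem~\ref{thm:main}, with the final heading prescribed modulo $2\pi$, every optimal path is of a type in Table~\ref{tab:paths}, or of type $SLSRS$ or $SRSLS$.
\end{proposition}
\begin{proof}
Apply the proof of Lemma~\ref{lem:reduce} to an optimal path $\gamma$. By \eqref{eq:gap}, $p = 0$ almost everywhere, and the inserted length equals $W$. The first fact gives $u_L = 0$ on $[t_1, t_2]$ and $u_R = 0$ elsewhere, so $\alpha$ is monotone on each of the three intervals. The second gives equality in $|v| \leq W$ or in \eqref{eq:real}. Hence, $w = 0$, that is, $\dot\alpha = 1/\rho$, at almost every time at which $\alpha$ lies outside a finite set $\Theta$. In Case~(a), $\Theta$ consists of the arguments of $v$ in $[-a, a]$ and is empty if $v = 0$. In Case~(b), $\Theta = \{a, -a\}$. By monotonicity, $\gamma$ is therefore $\gamma_0$ with finitely many $S$ segments inserted at headings in $\Theta$.

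By Lemma~\ref{lem:junction}, it may be assumed that arcs and $S$ segments alternate. If there is at most one $S$ segment, the type is in the table. Otherwise, two successive $S$ segments have different directions, since the arc between them would else consist of full circles and could be removed. Thus, Case~(b) holds, and the headings of the $S$ segments alternate between $a$ and $-a$. These are the extreme values of $\alpha$, so two arcs separated by an $S$ segment turn in opposite senses. With exactly two $S$ segments, the type is in the last two rows of the table.

Finally, among any three successive $S$ segments, the first and third have the same heading. If either lay between two arcs, deleting it and adding its length to the other would produce an optimal path with both a $CC$ junction and an $S$ segment, contrary to Lemma~\ref{lem:junction}. Hence, they are the first and last segments of $\gamma$, whose type is $SLSRS$ or $SRSLS$.
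\end{proof}

Second, the four- and five-segment candidates have only three free parameters. This is a consequence of the next relation, which is expressed through an adjoint variable in \cite[Lemmas~12 and~13]{Kumar}.

\begin{proposition} \label{prop:length}
In an optimal path of form (b) with middle angle $2a$, every $S$ segment that lies between two arcs has length $-\mu \cot a$.
\end{proposition}
\begin{proof}
By symmetry, it suffices to treat the first $S$ segment of an $LSRS$ subpath whose straight segments have headings $a$, $-a$ and lengths $s_1$, $s_2$. Change the first heading to a nearby value $b$ by adding $b - a$ to the angles of both adjacent arcs. The path remains feasible if
\begin{align*}
    r \int_a^b e^{i\theta} d\theta + s_1(b)\, e^{ib} + s_2(b)\, e^{-ia}
\end{align*}
stays constant. Since $e^{ia}$ and $e^{-ia}$ are linearly independent over $\mathbb{R}$, this determines smooth positive lengths $s_1(b)$ and $s_2(b)$ near $b = a$. The real part of the derivative at $b = a$ gives $(r + s_1' + s_2') \cos a = s_1 \sin a$. Optimality gives $dJ/db = r + \mu + s_1' + s_2' = 0$. Therefore, $s_1 = -\mu \cot a$.
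\end{proof}

As a check, consider the example of \cite{Kumar}, in which the vehicle returns to its starting point with its heading reversed, and $r_L = r_R = \mu_L = \mu_R = 1$. Take an $LSRSL$ path whose heading passes through $\pi/2$, $a$, $-a$, and $-\pi/2$, with both straight segments of length $s = -2\cot a$. Its displacement is $4 \sin a - 2 + 2s \cos a$, which vanishes when $\sin a = (1 + \sqrt{33})/8$. The outer angles are then approximately $32.53^\circ$, the middle angle is approximately $245.07^\circ$, and $s \approx 1.28$. These agree with the values reported in \cite{Kumar}.

\section{Conclusion}

The list of $21$ candidate types for the weighted Markov-Dubins problem has been derived without optimal control theory, for arbitrary positive radii and non-negative penalties that are not both zero. A comparison with the three arcs through the extreme headings bounds the number of segments by five and yields the existence of a minimizer. A shortcut at a junction of two arcs then leaves exactly the listed types. The equality case of the comparison shows that any other optimal path is of type $SLSRS$ or $SRSLS$.

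\begin{thebibliography}{11}

\bibitem{Dubins}
L.~E. Dubins, ``On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents,'' \emph{American Journal of Mathematics}, vol.~79, 1957.

\bibitem{Bakolas}
E.~Bakolas and P.~Tsiotras, ``The asymmetric sinistral/dextral Markov-Dubins problem,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2009, pp. 5649--5654.

\bibitem{Kumar}
D.~P. Kumar, S.~Darbha, S.~G. Manyam, and D.~Casbeer, ``The weighted Markov-Dubins problem,'' arXiv:2211.06908, 2022.

\bibitem{Sussmann}
H.~J. Sussmann and G.~Tang, ``Shortest paths for the Reeds-Shepp car: a worked out example of the use of geometric techniques in nonlinear optimal control,'' Rutgers University, Tech. Rep. SYCON-91-10, 1991.

\bibitem{Boissonnat}
J.-D. Boissonnat, A.~C\'er\'ezo, and J.~Leblond, ``Shortest paths of bounded curvature in the plane,'' \emph{Journal of Intelligent and Robotic Systems}, vol.~11, pp. 5--20, 1994.

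\bibitem{Kaya}
C.~Y. Kaya, ``Markov-Dubins path via optimal control theory,'' \emph{Computational Optimization and Applications}, vol.~68, 2017.

\bibitem{Ayala}
J.~Ayala, D.~Kirszenblat, and J.~H. Rubinstein, ``A geometric approach to shortest bounded curvature paths,'' arXiv:1403.4899, 2014.

\bibitem{Eriksson}
S.~Eriksson-Bique, D.~Kirkpatrick, and V.~Polishchuk, ``Discrete Dubins paths,'' arXiv:1211.2365, 2012.

\bibitem{Chang}
A.~J. Chang, M.~Brazil, J.~H. Rubinstein, and D.~A. Thomas, ``Optimal curvature-constrained paths for general directional-cost functions,'' \emph{Optimization and Engineering}, vol.~14, 2013.

\bibitem{Dolinskaya}
I.~S. Dolinskaya and A.~Maggiar, ``Time-optimal trajectories with bounded curvature in anisotropic media,'' \emph{International Journal of Robotics Research}, vol.~31, no.~14, pp. 1761--1793, 2012.

\bibitem{Saldanha}
N.~C. Saldanha and P.~Z\"uhlke, ``Components of spaces of curves with constrained curvature on flat surfaces,'' arXiv:1312.1675, 2013.

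\end{thebibliography}

\end{document}
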